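# The additive error of strip packing for rectangles with bounded dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an integer $k\ge2$ and let $\alpha_k=(k-2)/(2k-3)$. It is shown that rectangles with heights at most 1 and widths at least $1/(k+1)$ can be packed into a strip of width 1, in polynomial time, within $O(\mathrm{OPT}^{\alpha_k}+1)$ of the optimal height OPT. For $k\ge3$ the exponent cannot be lowered unless P = NP. For $k\ge 3$ the same exponent is attainable, and best possible unless P = NP, when the widths are arbitrary and there are at most $k$ distinct heights.

*Keywords:* Strip packing; Additive approximation; Crossing numbers; Hardness of approximation

## 1. Introduction

Let $L$ be a list of $n$ rectangles, or *pieces*, with rational widths and heights in $(0,1]$. We write $S(L)$ for their total area, and $\mathrm{OPT}(L)$ for the least height of a strip of width 1 into which they can be packed without rotation.

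Two relaxations will be used. A *schedule* of height $H$ gives each piece $p$ an interval of levels $[y,y+h(p))\subseteq[0,H)$, where $h(p)$ is its height, so that the pieces crossing any level have total width at most 1. This models jobs sharing a memory that need not be allocated contiguously. Let $\mathrm{SCH}(L)$ be the least height of a schedule.

A *configuration* is a multiset of pieces of total width at most 1. A *fractional packing* gives weights $x_C\ge0$ to the configurations so that each piece $p$ is covered, counting multiplicities, with weight at least $h(p)$. Let $\mathrm{FRAC}(L)$ be the least total weight. Then
$$S(L)\le \mathrm{FRAC}(L)\le \mathrm{SCH}(L)\le \mathrm{OPT}(L).$$

Fernandez de la Vega and Zissimopoulos [9] gave an asymptotic approximation scheme for lists whose dimensions are bounded below by a constant $\delta$. They noted that, by an observation of Johnson, it yields a polynomial time algorithm with additive error $o(\mathrm{OPT})$. The question addressed here is how small this error can be made *for a given $\delta$*, and in particular whether $\delta$ affects only a constant factor.

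For unrestricted lists, the scheme of Kenyon and Rémila [14] gives an error $O(\mathrm{OPT}^{2/3})$. The best earlier bound known to us is $O(\sqrt{\mathrm{OPT}\log\mathrm{OPT}})$; see Sviridenko [17] and Bougeret et al. [4]. When the widths are at least $\delta$, the grouping of Fernandez de la Vega and Lueker [8] gives $O(\sqrt{\mathrm{OPT}})$, with $\delta$ appearing only in the constant.

When all heights are equal the problem is bin packing. There the error is $O(\log^2\mathrm{OPT})$ by Karmarkar and Karp [13], and $O(\log\mathrm{OPT})$ by the randomized algorithm of Hoberg and Rothvoss [11]. Lower bounds for bin packing are recent. Every constant error is NP-hard to achieve [15], and so is an error $o(\log^*\mathrm{OPT})$ [6]. The gap to the fractional optimum can be of order $\sqrt{\log n/\log\log n}$ [16].

We show that $\delta$ determines the exponent of the error. Put
$$\alpha_k=\frac{k-2}{2k-3},\qquad\text{so that}\qquad \alpha_2=0,\quad \alpha_3=\tfrac13,\quad \alpha_4=\tfrac25,\quad \alpha_5=\tfrac37,\ \dots$$

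**Theorem 1.** *For each fixed $k\ge2$ there is a deterministic polynomial time algorithm which packs a list $L$ into a strip of height at most*

(a) $\mathrm{FRAC}(L)+O(\mathrm{FRAC}(L)^{\alpha_k}+1)$, *if all widths are at least $1/(k+1)$;*

(b) $\mathrm{FRAC}(L)+O\big(\mathrm{FRAC}(L)^{\alpha_k}+\log^2(\mathrm{FRAC}(L)+2)\big)$, *if $L$ has at most $k$ distinct heights.*

*The implied constants depend only on $k$.*

**Theorem 2.** *Fix $k\ge3$ and $\varepsilon>0$. Consider the lists that have $k$ distinct heights, all in $[1-\varepsilon,1]$, and whose widths are greater than $1/(k+1)$ and within $\varepsilon$ of $1/k$.*

(a) *For these lists it is NP-hard to distinguish $\mathrm{OPT}(L)=S(L)$ from*
$$\mathrm{SCH}(L)>S(L)+S(L)^{\alpha_k-\varepsilon}.\tag{1}$$

(b) *There are such lists, of arbitrarily large area, which satisfy both $\mathrm{FRAC}(L)=S(L)$ and (1).*

Thus, for lists with dimensions at least $\delta$, a bounded error is attainable if $\delta\ge1/3$. For each $\delta<1/3$ the best exponent is exactly $\alpha_k$ with $k=\lceil1/\delta\rceil-1$, unless P = NP. Without any complexity assumption, this is also the exponent of the worst gap between OPT and FRAC. Both conclusions hold for schedules as well as for packings.

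## 2. Proof of Theorem 1

The usual method reduces a fractional packing of weight $Z$ to about $m$ configurations, at a cost of order $Z/m$. It then loses up to one unit of height at each change of configuration, and balancing the two losses gives $\sqrt Z$.

We shall let the columns pass from one configuration to the next at slightly different levels, so that none of them has to wait. A change then causes an error only for the widths lying between the old and the new width of a column. If the configurations are well ordered, each width is affected by only $O(m^{1-1/(k-1)})$ changes. Balancing this against $Z/m$ gives $Z^{\alpha_k}$. Measuring the error separately at each width threshold is familiar from bin packing; see [7].

Two known results are needed.

**Proposition 2.1** (Karmarkar and Karp [13]; see [14] for the use of (i) in strip packing).

(i) *A fractional packing of $L$ of weight at most $\mathrm{FRAC}(L)+1$ can be computed in polynomial time.*

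(ii) *A bin-packing instance whose configuration linear program has value at most $v$ can be packed in polynomial time into $v+O(\log^2(v+2))$ bins.*

**Proposition 2.2** (Chazelle and Welzl [5]; see also [18]). *For fixed $d\ge1$, any $s$ points of $\mathbb R^d$ can be ordered in polynomial time so that, for every half-space, only $O(s^{1-1/d})$ pairs of consecutive points have one point inside it and one outside.*

For $d=1$ it suffices to sort the points.

Section 2.1 selects and orders the configurations. Section 2.2 builds the columns, and Section 2.3 fills them with the pieces. Throughout this section, implied constants depend only on $k$.

### 2.1. Reduction to a short sequence of divisions of the strip

A *division* is a vector $b\in\mathbb R^k$ with non-negative coordinates summing to 1. Suppose that finitely many divisions $b(C)$ are given, with weights $x_C\ge0$ of total $Z>0$. For $1\le j\le k$ and $0\le t\le1$, put
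$$\sigma_j(t)=\sum_{C:\ b_j(C)\ge t}x_C .$$

**Proposition 2.3.** *Given a positive integer $m$, one can compute, in time polynomial in $m$ and the input size, divisions $b^1,\dots,b^s$ and positive weights $y_1,\dots,y_s$ of total $Z$ such that, for all $j$ and $t$:*

(i) $\sum_{i:\ b^i_j\ge t}y_i\ge\sigma_j(t)-Z/m$;

(ii) *the set $\{i: b^i_j\ge t\}$ is a union of at most $\chi=O(m^{1-1/(k-1)})$ blocks of consecutive indices.*

**Proof.** For $1\le u\le m$, let $t_{j,u}$ be the largest $t$ with $\sigma_j(t)\ge uZ/m$. The $km+1$ equations
$$\sum_C y_C=Z,\qquad \sum_{C:\ b_j(C)\ge t_{j,u}}y_C=\sigma_j(t_{j,u})$$
have the non-negative solution $x$. Compute a basic non-negative solution $y$, and keep the $s\le km+1$ divisions to which it gives positive weight.

Given $j$ and $t$, let $u=\lfloor m\sigma_j(t)/Z\rfloor$. If $u=0$, assertion (i) is trivial. Otherwise $t\le t_{j,u}$, so the left side of (i) is at least $\sigma_j(t_{j,u})\ge uZ/m>\sigma_j(t)-Z/m$.

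The divisions lie in an affine space of dimension $k-1$, in which $b_j\ge t$ defines a half-space. Ordering them by Proposition 2.2 gives (ii). □

From now on we take $m=\lceil Z^{(k-1)/(2k-3)}\rceil$. Then
$$E:=Z/m+2k\chi=O(Z^{\alpha_k}+1).\tag{2}$$

### 2.2. Changing the division without interrupting the columns

We build $k$ columns of rectangular *boxes*. The boxes of one column occupy consecutive intervals of levels, but their widths and horizontal positions may vary. The procedure below prescribes the width of each box. Its height may be chosen freely in $(0,1]$ when the box is created.

Let $X_i=y_1+\dots+y_i$ and $T_i=k\lceil X_i/k\rceil$, with $X_0=T_0=0$. Call the index $i\geq 1$ a *stage* if $T_i>T_{i-1}$, and hence $T_i\ge T_{i-1}+k$. Write $\beta^i_j=b^i_1+\dots+b^i_j$ and $\beta^i_0=0$. The *lane* of column $j$ at stage $i$ is the horizontal interval $[\beta^i_{j-1},\beta^i_j)$.

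If stage $i$ is followed by stage $i'$, define integers $\pi_i(1),\dots,\pi_i(k)$, with minimum 0, by
$$\pi_i(j+1)=\begin{cases}\pi_i(j)-1&\text{if }\beta^i_j<\beta^{i'}_j,\\ \pi_i(j)+1&\text{otherwise.}\end{cases}$$
These integers lie in $[0,k-1]$. For the last stage put $\pi_i(j)=0$.

Initially the top of every column is at level 0. Treat the stages in order. At stage $i$, for each $j$, add boxes of width $b^i_j$ to column $j$, in its current lane, until its top is at level at least $T_i+\pi_i(j)$.

**Proposition 2.4.** *For any choice of heights for which the procedure stops, the boxes do not overlap and lie below level $Z+2k$. For all $j$ and $t$, the boxes of column $j$ with width at least $t$ have total height at least $\sigma_j(t)-E$.*

**Proof.** Let $z_{i,j}$ be the top of column $j$ after all stages up to index $i$. We claim that $T_i\le z_{i,j}<T_i+k$ for every $i$, and that for a stage $i$,
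$$T_i+\pi_i(j)\le z_{i,j}<T_i+\pi_i(j)+1.\tag{3}$$
Indeed, by induction the column enters stage $i$ below level $T_{i-1}+k\le T_i$, and it passes its target by less than 1. At an index that is not a stage nothing changes. In particular,
$$X_i\le z_{i,j}<X_i+2k\qquad(0\le i\le s),\tag{4}$$
which gives the bound on the height.

Boxes of the same column, or of the same stage, do not overlap. The boxes of stage $i$ lie between the levels $T_{i-1}$ and $T_i+k$, so an overlap can only involve two successive stages $i<i'$. Suppose that the lane of column $u$ at stage $i$ meets the lane of column $j\ne u$ at stage $i'$.

- If $u>j$, then $\beta^i_{u-1}<\beta^{i'}_j$. Hence $\beta^i_v<\beta^{i'}_v$ for all $j\le v<u$.
- If $u<j$, then $\beta^{i'}_{j-1}<\beta^i_u$. Hence $\beta^{i'}_v<\beta^i_v$ for all $u\le v<j$.

In both cases $\pi_i(u)<\pi_i(j)$, and (3) gives $z_{i,u}<z_{i,j}$. So column $u$ leaves its old lane before column $j$ enters its new one.

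Finally, let $\{i_1,\dots,i_2\}$ be one of the blocks in Proposition 2.3(ii). By (4), during this block column $j$ grows by
$$z_{i_2,j}-z_{i_1-1,j}\ge y_{i_1}+\dots+y_{i_2}-2k.$$
Summing over the at most $\chi$ blocks and using Proposition 2.3(i) proves the last assertion. □

### 2.3. End of the proof

*Part (a).* Compute a fractional packing $x$ by Proposition 2.1(i). A configuration with more than $k$ pieces consists of $k+1$ pieces of width exactly $1/(k+1)$. Let $Z_0$ be the total weight of these configurations. Put pieces of width $1/(k+1)$ into $k+1$ piles, until each pile reaches height $Z_0$ or these pieces run out. This uses height at most $Z_0+1$.

Let $Z$ be the weight of the other configurations. If $Z=0$, no piece remains. Otherwise, for each such configuration $C$, form a division $b(C)$ by listing the widths of its pieces, padding with zeros, and increasing the last coordinate until the sum is 1.

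The piles have absorbed either all pieces of width $1/(k+1)$, or a total height of at least $(k+1)Z_0$ of them. Therefore, for every $t$,
$$\text{the remaining pieces of width at least }t\text{ have total height at most }\sum_{j=1}^k\sigma_j(t).\tag{5}$$

Run the procedure of Section 2.2. Whenever a box is created, put into it the widest unpacked piece that is not wider than the box, and give the box the height of that piece. If there is no such piece, leave the box empty and give it height 1. At most $n+k(Z+2k)$ boxes are created.

Suppose that some pieces are left over, and let $t$ be the least of their widths. A piece of width $t$ was available throughout, so every box of width at least $t$ received a piece of width at least $t$. By Proposition 2.4 and (5), the leftover pieces have total height at most $kE$. Stack them on top. The total height is at most $Z_0+1+Z+2k+kE$, and (a) follows from (2).

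*Part (b).* The pieces of height less than $1/n$ can be stacked within height 1, so we remove them. Split the others into $k$ classes according to their heights $h_1,\dots,h_k$, taking $h_j=1$ for an empty class. Compute a fractional packing $x$ of weight $Z\le\mathrm{FRAC}(L)+1$. For each configuration $C$ used, choose a division such that $b_j(C)$ is at least the total width of the pieces of class $j$ in $C$.

Run the procedure of Section 2.2, giving height $h_j$ to every box of column $j$. For each $j$, add on top $\lceil E/h_j\rceil$ boxes of width 1 and height $h_j$. The height used so far is at most $Z+2k+k(E+1)$. Class $j$ now has $n_j=O((Z+1)/h_j)$ boxes, a polynomial number. For every $t$, at least $\sigma_j(t)/h_j$ of them have width at least $t$.

Treating the configurations in decreasing order of $b_j(C)$, we can therefore distribute the weights $x_C/h_j$ among these boxes so that each box receives total weight at most 1, and $C$ is sent only to boxes of width at least $b_j(C)$.

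Consider the following bin-packing instance with bins of capacity 3. It has an item for each piece of class $j$, of size equal to its width, and a large item of size $3-w$ for each box of class $j$ and width $w$. The distribution just described shows that its linear program has value at most $n_j$. Pack it by Proposition 2.1(ii).

The large items lie in $n_j$ distinct bins, and the other items of such a bin fit into the corresponding box. The contents of each of the $O(\log^2(n_j+2))$ remaining bins fit, by Next Fit, into five new boxes of width 1 and height $h_j$. Since $h\log^2(1/h)$ is bounded on $(0,1]$, the new boxes have total height $O(\log^2(Z+2))$. Together with (2), this proves (b). □

## 3. Proof of Theorem 2

We construct lists in which the ways of filling the width of the strip exactly are far apart from each other. In some of them the $k$ pieces have slightly different heights, so that their tops drift apart. While the tops are apart, passing from one exact filling to another wastes area. A schedule with little waste can therefore use only few of these fillings, and we arrange that those it uses describe a set cover.

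**Proposition 3.1** (Bellare et al. [3]; this form is given in [1]). *For every constant $K>1$, given a family $\mathcal F$ of subsets of a finite set $U$ and an integer $r$, it is NP-hard to distinguish the case where some $r$ members of $\mathcal F$ partition $U$ from the case where every cover of $U$ by members of $\mathcal F$ uses at least $Kr$ of them.*

Put $N=\sum_{F\in\mathcal F}|F|$. We may assume that the members of $\mathcal F$ are non-empty and cover $U$, that $1\le r\le|\mathcal F|$, and that $N\ge2$. We may also assume that $\varepsilon$ is rational and at most $1/(4k^2)$. Write $d=k-1$, so that $\alpha_k=(d-1)/(2d-1)$.

Section 3.1 provides the numbers that keep the fillings apart. Section 3.2 defines the list, Section 3.3 bounds the waste, and Section 3.4 fixes the parameters.

### 3.1. A well-separated sum-free system

Property (i) below comes from Behrend's sphere construction [2]. Related non-averaging sets were used for bin packing in [12]. We use several quadratic forms at once in order to obtain property (ii) as well.

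**Proposition 3.2.** *Fix a positive integer $D$. Given an integer $q\ge2$, put $Q=q^D$. In time polynomial in $q$ one can compute positive integers $m,\ell,M$ with $k\le\ell\le M$, and integers $a_j(c)\in[-M,M]$ for $1\le j\le k$ and $1\le c\le m$, such that:*

(i) *$a_1(c_1)+\dots+a_k(c_k)=0$ if and only if $c_1=\dots=c_k$;*

(ii) *if $c\ne c'$, then $|a_j(c)-a_j(c')|\ge\ell$ for some $j$;*

(iii) *$\ell=\Theta(Q^{d-1})$, $M=\Theta(Q^d)$, $m\le Q^d$ and $m=\Omega(Q^{d-2d/D})$, with constants depending only on $k$ and $D$.*

**Proof.** Write the vectors of $\mathbb Z^{dD}$ in blocks, as $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb Z^D$. For $1\le j\le d$, let $A_j$ be the symmetric positive definite integer matrix with
$$x^{T}A_jx=\|x\|^2+\|x_1+x_j\|^2,$$
and put $A_k=-(A_1+\dots+A_d)$. On $\{1,\dots,q\}^{dD}$ each of the $d$ forms takes $O(q^2)$ values. By enumeration we find $m=\Omega(Q^d/q^{2d})$ distinct vectors $x(1),\dots,x(m)$ of this cube on which each form is constant.

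Let $B=20dq$. For $z\in\mathbb Z^{dD}$, let $\langle z\rangle$ be the integer whose digits in base $B$, possibly negative, are the entries of $z$, with the first block most significant. If all entries have absolute value at most $B/4$, and the leading non-zero entry has place value $V$, then
$$|\langle z\rangle|\ge V-\frac B4\cdot\frac V{B-1}\ge \frac V2.\tag{6}$$
Put
$$a_j(c)=\langle A_jx(c)\rangle,\qquad M=B^{dD},\qquad \ell=\tfrac12B^{(d-1)D}.$$
The entries of $A_jx(c)$ lie in $[0,5q]$ for $j\le d$, and in $[-5dq,0]$ for $j=k$. All the size bounds follow.

The "if" part of (i) is clear. Conversely, suppose that $\sum_j a_j(c_j)=0$, and write $y=x(c_k)$. By (6), $\sum_{j\le d}A_jx(c_j)=\sum_{j\le d}A_jy$. Hence
$$\sum_{j\le d}(x(c_j)-y)^TA_j(x(c_j)-y)=\sum_{j\le d}\big(x(c_j)^TA_jx(c_j)-y^TA_jy\big)=0,$$
and every $x(c_j)$ equals $y$.

The first block of $A_1x$ is $5x_1$, and that of $A_jx$ is $2x_1+x_j$ for $2\le j\le d$. Together these blocks determine $x$. So if $c\ne c'$, the first block of $A_j(x(c)-x(c'))$ is non-zero for some $j\le d$, and (6) gives (ii). □

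### 3.2. Reduction of set cover to strip packing

We first define abstract *items*, and then encode them as widths, in the manner of the classical reductions to numerical matching problems [10]. Each item has a *role* in $\{1,\dots,k\}$, a *colour* in $\{1,\dots,k\}$ and a *content* in $\mathbb Z^U$.

Identify subsets of $U$ with their incidence vectors. Order each $F\in\mathcal F$, and let $F_i$ be the set of its first $i$ elements, so that $F_0=0$. Put $s_1=1$ and $s_2=-1$. For each colour $\kappa\in\{1,2\}$ there are the following items.

| Role | Items of colour $\kappa$ |
|---|---|
| $\kappa$ | one of content $s_\kappa F_i$ for each $F$ and $1\le i\le\lvert F\rvert$, and $r$ of content 0 |
| $3-\kappa$ | one of content $-s_\kappa F_i$ for each $F$ and $1\le i\le\lvert F\rvert$ |
| $3$ | one of content $s_\kappa\{u\}$ for each $u\in U$, and $N-\lvert U\rvert$ of content 0 |
| each $j\ge4$ | $N$ of content 0 |

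In addition, for each $j\ge3$ there are $r$ items of role $j$, colour $j$ and content 0. Every role thus has $R=2N+r$ items.

The three *patterns* are the colour sequences $(1,\dots,1)$, $(2,\dots,2)$ and $(1,2,\dots,k)$, indexed by the roles. The last one is called *mixed*. An item of role $j\ne3$ and colour $\kappa$ gets as its *label* a unit vector $e_{j,\kappa}$, in new coordinates. An item of role 3 and colour $\kappa$ gets the label $-\sum_{j\ne3}e_{j,\kappa_j}$, where $(\kappa_1,\dots,\kappa_k)$ is the unique pattern with $\kappa_3=\kappa$.

If $k$ labels sum to zero and $g$ of them have role 3, then adding all coordinates gives $k-g=g(k-1)$, so $g=1$. It follows that $k$ labels sum to zero exactly when each role occurs once and the colours form a pattern.

The *vector* of an item consists of its label and its content. By inspection, the vectors of all the items sum to zero.

Choose an integer linear form $\varphi$ that vanishes on no non-zero vector which is a sum of $k$ item vectors (repetitions allowed) or a difference of two. There are $T=N^{O(1)}$ such vectors. The coefficients of $\varphi$ can be chosen one at a time in $\{1,\dots,T+1\}$, since each vector excludes at most one value, at its last non-zero coordinate. The maximum $\Phi$ of $|\varphi|$ on the item vectors is therefore $N^{O(1)}$, with exponent depending only on $k$. Put $\lambda=\varepsilon/(1+\Phi)$.

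The list $L$ consists of $m$ *copies*, indexed by $c=1,\dots,m$. For each item, of role $j$, colour $\kappa$ and vector $v$, copy $c$ contains $\ell+\kappa$ pieces with
$$\text{width }\ \frac1k+\lambda\Big(\varphi(v)+\frac{a_j(c)}{2kM}\Big)\qquad\text{and height }\ \frac{\ell}{\ell+\kappa}.\tag{7}$$
These pieces inherit the role, colour, content and vector of the item. Their total height is $\ell$.

All widths are within $\varepsilon\le1/(4k^2)$ of $1/k$, and so exceed $1/(k+1)$. There are $k$ distinct heights, each at least $\max\{1/2,\,1-k/\ell\}$. Since the item vectors sum to zero and $\sum_ja_j(c)=0$, we have
$$S(L)=Rm\ell.\tag{8}$$

**Proposition 3.3.** *Suppose that numbers $\xi_F\in[0,1]$ satisfy $\sum_F\xi_F=r$ and $\sum_{F\ni u}\xi_F=1$ for every $u\in U$. Then $\mathrm{FRAC}(L)=S(L)$. If all the $\xi_F$ are 0 or 1, then $\mathrm{OPT}(L)=S(L)$.*

**Proof.** We form weighted groups of $k$ items, one of each role. For each $F$, each $1\le i\le|F|$ and each $\kappa\in\{1,2\}$, take two groups of colour $\kappa$. Their contents in the roles $\kappa$, $3-\kappa$ and $3$ are
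$$\big(s_\kappa F_{i-1},\ -s_\kappa F_i,\ s_\kappa(F_i-F_{i-1})\big)\quad\text{with weight }\xi_F,$$
$$\big(s_\kappa F_i,\ -s_\kappa F_i,\ 0\big)\quad\text{with weight }1-\xi_F,$$
and their other contents are 0. For each $F$, take also a mixed group with contents $(F,-F,0,\dots,0)$ and weight $\xi_F$.

The vectors in each group sum to zero, and the total weight is $R$. Each combination of role, colour and content is used with total weight equal to the number of such items. For the items of role 3, colour $\kappa\in\{1,2\}$ and content 0, this is the identity $\sum_F|F|(1-\xi_F)=N-|U|$. The other cases are immediate.

In each copy the widths of a group sum to 1. Multiplying the weights by $\ell$ and sharing them evenly among interchangeable pieces gives a fractional packing of weight $Rm\ell$. If the $\xi_F$ are integers, the groups of weight 1 partition the items. In each copy the pieces of a group then tile a $1\times\ell$ rectangle, and we stack these rectangles. □

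### 3.3. A lower bound for the wasted area

**Proposition 3.4.** *If every cover of $U$ uses at least $8k^3r$ members of $\mathcal F$, then*
$$\mathrm{SCH}(L)-S(L)\ge\frac{\lambda^2m\ell}{200k^4M}.$$

**Proof.** Consider a schedule of height $H$. Let $\omega(t)\ge0$ be 1 minus the total width crossing level $t$. Suppose, for a contradiction, that
$$W:=\int_0^H\omega(t)\,dt=H-S(L)<\frac{\lambda^2m\ell}{200k^4M}.\tag{9}$$

*Step 1: classification of the levels.* No level is crossed by more than $k$ pieces. Call a level *regular* if it is crossed by $k$ pieces whose vectors sum to zero. These pieces then have distinct roles, and their colours form a pattern. A regular level is *mixed* if its pattern is mixed, and *exact* if its pieces belong to a single copy.

At a level crossed by fewer than $k$ pieces, $\omega\ge3/(4k)\ge\lambda/2$. At any other irregular level, the terms $\varphi(v)$ in (7) sum to a non-zero integer, while the terms $a_j(c)/(2kM)$ sum to at most $1/2$ in absolute value. So again $\omega\ge\lambda/2$. At a regular level that is not exact, Proposition 3.2(i) gives $\omega\ge\lambda/(2kM)$. Therefore
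$$\text{the irregular levels have measure}\le\frac{2W}\lambda,\qquad\text{all non-exact levels have measure}\le\frac{2kMW}\lambda.\tag{10}$$

*Step 2: the tops are usually apart.* For each piece of role $j$, take the fraction of its height that lies below level $t$, and let $G_j(t)$ be the sum of these fractions. The function $G_j$ is continuous and piecewise linear, with slope in $[0,2k]$. At a regular level whose piece of role $j$ has colour $\kappa$, the slope is $1+\kappa/\ell$.

Let $\mu(t)$ and $\nu(t)$ be the measures of the mixed and of the irregular levels below $t$. For $i<j$, put $G_{ij}=G_j-G_i$. For $t_0\le t$ we then have
$$\Big|G_{ij}(t)-G_{ij}(t_0)-(j-i)\frac{\mu(t)-\mu(t_0)}\ell\Big|\le2k\big(\nu(t)-\nu(t_0)\big).\tag{11}$$
Every mixed level crosses a piece of colour 3, so $\mu(H)\le rm\ell$.

Put $\eta=1/(24k^3r)$. Cut $[0,H)$ into successive half-open segments, ending a segment as soon as $\mu$ has grown by $\ell$ or $\nu$ has grown by $\eta/(2k)$ within it. By (9), (10) and $\ell\le M$, the number of segments is at most
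$$rm+\frac{4kW}{\lambda\eta}+1\le3rm .$$

In a segment starting at $t_0$, put $\tau(t)=(\mu(t)-\mu(t_0))/\ell\in[0,1]$. Call a number $\tau\in[0,1]$ *critical* for this segment if $G_{ij}(t_0)+(j-i)\tau$ is within $2\eta$ of an integer for some $i<j$. Each pair $i<j$ contributes at most $k$ intervals of critical numbers, each of length at most $4\eta$. There are thus at most $k^3/2$ such intervals, and the non-critical numbers form at most $k^3$ disjoint intervals.

Since $\tau(t)$ is non-decreasing, the preimage in the segment of each non-critical interval is an interval of levels. Call these intervals, and the levels in them, *calm*. We have the following facts.

- The calm intervals are disjoint, and there are at most $3k^3rm$ of them.
- The mixed levels that are not calm have measure at most $3rm\cdot(k^3/2)\cdot4\eta\ell=m\ell/4$.
- By (11), at a calm level each $G_{ij}$ is at distance more than $\eta$ from every integer.

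*Step 3: many different fillings occur at calm levels.* Let $Y(c)$ be the total height of the parts of pieces of copy $c$ that lie at non-exact levels. Let $Y'(c)$ be the measure of the exact mixed levels of copy $c$ that are not calm. By (9) and (10),
$$\sum_cY(c)\le 2k^2MW/\lambda\le m\ell/4 .$$
By Step 2, $\sum_cY'(c)\le m\ell/4$. So at least $m/2$ copies satisfy $Y(c)+Y'(c)<\ell$.

Fix such a copy $c$ and an element $u\in U$. Let $f(t)$ be the sum of the $u$-coordinates of the contents of the pieces of colour 1 and copy $c$ that cross level $t$. The contents of the items of colour 1 sum to the incidence vector of $U$, so $\int_0^H f=\ell$. The non-exact levels contribute at most $Y(c)$ to this integral.

At an exact level, $f$ vanishes unless the level is mixed and belongs to copy $c$. In that case the only piece of colour 1 is the piece of role 1. Its content $P$ is a subset of a member of $\mathcal F$, and $f$ is 1 or 0 according as $u\in P$ or not. Hence the exact mixed levels of copy $c$ with $u\in P$ have measure at least $\ell-Y(c)>Y'(c)$, and one of them is calm.

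Consequently the sets $P$ that occur at the calm exact mixed levels of copy $c$ cover $U$. By hypothesis there are at least $8k^3r$ distinct such sets. Choose one of these levels for each pair $(c,P)$ so obtained. This gives at least $4k^3rm$ *chosen levels*.

For a regular level $t$, let $w(t)\in\mathbb R^k$ list the widths of its pieces by role. Any two chosen levels satisfy
$$\|w(t)-w(t')\|_\infty\ge\rho:=\frac{\lambda\ell}{2kM}.\tag{12}$$
Indeed, if in some role the two pieces have different vectors, then their values of $\varphi$ differ, and their widths differ by at least $\lambda(1-1/k)\ge\rho$. Otherwise the sets $P$ agree, so the copies differ, and Proposition 3.2(ii) applies.

*Step 4: changing the filling in a calm interval wastes area.* The *span* of a regular level is the intersection of the intervals of its $k$ pieces. The spans are finitely many disjoint half-open intervals, whose union is the set of regular levels. Both $w$ and $\omega$ are constant on each span.

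Let $t$ be regular and calm, and let $\theta_j\in[0,1)$ be the fraction of its piece of role $j$ that lies below $t$. Then $\theta_j\equiv G_j(t)\pmod 1$, so the $\theta_j$ are more than $\eta$ apart modulo 1. As all heights are at least $1/2$, this has two consequences.

(A) At most one of the $k$ pieces has its top in $(t,t+\eta/2]$, because such a piece has $\theta_j\ge1-\eta$.

(B) The span of $t$ has length at least $\frac12(\min_j\theta_j+1-\max_j\theta_j)\ge\eta/2$.

Let $J$ and $J'$ be consecutive spans, with $J$ below $J'$, that both meet the same calm interval. The possibly empty gap $\Gamma$ between them consists of irregular levels.

If $\Gamma$ has length less than $\eta/2$, apply (A) to a level of $J$ sufficiently close to its upper end; such a level is calm. We find that $J$ and $J'$ share $k-1$ pieces. Their width vectors thus differ in at most one coordinate, and by (B),
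$$\|w(J)-w(J')\|_\infty=|\omega(J)-\omega(J')|\le\omega(J)+\omega(J')\le\frac2\eta\int_{J\cup J'}\omega .$$
If $\Gamma$ has length at least $\eta/2$, then Step 1 gives
$$\|w(J)-w(J')\|_\infty\le1\le\frac4{\eta\lambda}\int_\Gamma\omega .$$

A pair $J,J'$ arises for at most one calm interval, since that interval contains the lower end of $J'$. Each span belongs to at most two pairs. The sum of $\|w(J)-w(J')\|_\infty$ over all these pairs is therefore at most $4W/(\eta\lambda)$.

By (12) and the triangle inequality, a calm interval containing $g$ chosen levels contributes at least $(g-1)\rho$ to this sum. There are at least $4k^3rm$ chosen levels and at most $3k^3rm$ calm intervals. Hence $4W/(\eta\lambda)\ge k^3rm\rho$, that is,
$$W\ge\frac{\lambda m\rho}{96}=\frac{\lambda^2m\ell}{192kM}.$$
This contradicts (9). □

### 3.4. End of the proof

Fix $D\ge2d/\varepsilon$. Implied constants may now depend on $k$ and $\varepsilon$. Recall that $\lambda$ does not depend on $q$, and that $1/\lambda=N^{O(1)}$. Under the hypothesis of Proposition 3.4, Proposition 3.2(iii) gives
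$$\mathrm{SCH}(L)-S(L)\ge N^{-O(1)}Q^{d-1-\varepsilon}.$$
By (8) we have $S(L)=O(NQ^{2d-1})$. Since $2d-1\ge3$, it follows that
$$S(L)^{\alpha_k-\varepsilon}=O\big(NQ^{d-1-3\varepsilon}\big).$$
So there is an integer constant $\gamma$ such that, whenever $q\ge N^\gamma$, the hypothesis of Proposition 3.4 implies (1). Increasing $\gamma$ if necessary, we also have $k/\ell\le\varepsilon$. The list $L$ then belongs to the class described in the theorem.

For (a), apply Proposition 3.1 with $K=8k^3$ and take $q=N^\gamma$. The list has at most $kRm(\ell+k)$ pieces and is computed in polynomial time. In the first case of Proposition 3.1, Proposition 3.3 gives $\mathrm{OPT}(L)=S(L)$. In the second case, (1) holds.

For (b), put $s=16k^3$ and $r=2$. Let $U$ consist of the $s$-element subsets of $\{1,\dots,2s\}$, and let $\mathcal F$ consist of the $2s$ sets $\{u\in U: i\in u\}$. The numbers $\xi_F=1/s$ satisfy the hypothesis of Proposition 3.3, so $\mathrm{FRAC}(L)=S(L)$. Every cover uses at least $s+1>8k^3r$ sets, so (1) holds for all large $q$. The area tends to infinity with $q$. □

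## 4. Summary and conclusions

For each fixed lower bound $\delta<1/3$ on the dimensions, we have determined the best exponent of the additive error attainable in polynomial time, assuming P ≠ NP. It is always less than $1/2$, and it tends to $1/2$ as $\delta$ tends to 0. The number of distinct heights has the same effect. Two heights allow an error $O(\log^2(\mathrm{OPT}+2))$, whereas for three heights the exponent is already $1/3$. Some questions remain.

- The bounds of Theorems 1 and 2 differ by a factor $\mathrm{OPT}^{\varepsilon}$. Can $\mathrm{OPT}-\mathrm{FRAC}$ be as large as a constant times $\mathrm{OPT}^{\alpha_k}$ when all widths are at least $1/(k+1)$?
- The scheme of [9] runs in linear time, while our algorithm solves a linear program to high accuracy. Which exponent is attainable in linear time?
- Under the hypothesis of Theorem 1(a), requiring contiguous memory costs $\mathrm{OPT}-\mathrm{SCH}=O(\mathrm{OPT}^{\alpha_k}+1)$. Our lower bound applies to packings and schedules alike, so it does not decide whether this estimate is sharp.

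## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997) 317–331.

[2] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946) 331–332.

[3] M. Bellare, S. Goldwasser, C. Lund, A. Russell, Efficient probabilistically checkable proofs and applications to approximation, 25th ACM Symp. on Theory of Computing, 1993, pp. 294–304.

[4] M. Bougeret, P.-F. Dutot, K. Jansen, C. Robenek, D. Trystram, Approximation algorithms for multiple strip packing and scheduling parallel jobs in platforms, Discrete Math. Algorithms Appl. 3 (2011) 553–586.

[5] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete Comput. Geom. 4 (1989) 467–489.

[6] I. Doron-Arad, Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin, arXiv:2611.09447, 2026.

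[7] F. Eisenbrand, D. Pálvölgyi, T. Rothvoss, Bin packing via discrepancy of permutations, ACM Trans. Algorithms 9 (3) (2013).

[8] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349–355.

[9] W. Fernandez de la Vega, V. Zissimopoulos, An approximation scheme for strip packing of rectangles with bounded dimensions, Discrete Appl. Math. 82 (1998) 93–101.

[10] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[11] R. Hoberg, T. Rothvoss, A logarithmic additive integrality gap for bin packing, 28th ACM-SIAM Symp. on Discrete Algorithms, 2017, pp. 2616–2625.

[12] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, Bin packing with fixed number of bins revisited, J. Comput. System Sci. 79 (2013) 39–49.

[13] N. Karmarkar, R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, 23rd Symp. on Foundations of Computer Science, 1982, pp. 312–320.

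[14] C. Kenyon, E. Rémila, A near-optimal solution to a two-dimensional cutting stock problem, Math. Oper. Res. 25 (2000) 645–656.

[15] OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, github.com/openai/math, 2026.

[16] A. Ripatti, Slot trees and the additive configuration gap in bin packing, arXiv:2612.24601, 2026.

[17] M. Sviridenko, A note on the Kenyon–Remila strip-packing algorithm, Inform. Process. Lett. 112 (2012) 10–12.

[18] E. Welzl, On spanning trees with low crossing numbers, in: Data Structures and Efficient Algorithms, Lecture Notes in Computer Science 594, Springer, 1992, pp. 233–249.
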